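# Lower Bounds on the Number of Gain Formulas in Adaptive Pole Placement Control of Multi-Input Plants under FE Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-input plants, one formula for the ideal gain yields an adaptive pole placement law that converges exponentially and monotonically under finite excitation. This paper counts the continuous formulas that static state feedback needs for all controllable plants with $n$ states and $m$ inputs, when even the rank of the input matrix is unknown. For each $m$ and all but finitely many even $n$, at least $m$ formulas are necessary if some desired real pole has odd multiplicity. If, in addition, at most $\lceil n/m\rceil$ poles differ from one real value, the minimum is exactly $m$. The parameterization by Sylvester equations with fixed parameter matrices can cost much more: for $m\ge3$, $n\ge2$ and any stable poles, it needs $\Theta(nm)$ equations.

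## I. Introduction

Adaptive pole placement control (APPC) applies to plants that violate the matching conditions of model reference control [1]. Classical schemes rely on persistent excitation for parameter convergence [2]. Glushchenko and Lastochkin [3] replaced it by finite excitation (FE) for single-input plants with measured state. Their law needs no knowledge of the input gain, and each gain error decays monotonically. They obtain scalar regressions for the plant matrices by regressor extension and mixing [4], and substitute them into a Sylvester equation for the ideal gain.

The conclusion of [3] proposes this procedure for other controllers whose ideal parameters are known functions of the plant. It has since been applied to multi-input plants with matched uncertainty [5] and to nonlinearly parameterized regressions [6]. Multi-input pole placement looks like an immediate further application, because the Sylvester equation works for a given plant with almost any parameter matrix [7]. An adaptive law, however, is fixed before the plant is known, so its formulas must cover all plants.

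One formula need not be enough. Bumby, Sontag, Sussmann and Vasconcelos [8] and Hautus and Sontag [9] showed that a two-parameter family of controllable plants may admit no polynomial, or even continuous, pole-placing gain. Recent positive results concern special families [10]. To the author's knowledge, no lower bound larger than two was known for the number of formulas.

Counting continuous rules goes back to Schwarz [11]. Smale [12] and Vassiliev [13] applied it to root finding, and Farber [14] to motion planning. The cohomological method below belongs to this line of work. Chen and Gu [15] also obtain such bounds from instances with a finite symmetry group.

The contributions are as follows:

1. For each $m$ and all but finitely many even $n$, every law needs at least $m$ formulas if a desired real pole has odd multiplicity. For all but finitely many odd $n$, two simple real poles force at least $(m-1)/2$.
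2. The bound $m$ is attained, with exponential and monotone convergence under FE, if at most $\lceil n/m\rceil$ poles differ from one real value.
3. For $m\ge3$ and $n\ge2$, the parameterization of [3] needs $\Theta(nm)$ equations. For distinct real poles, this is also the optimal order among all coordinate-free gain maps.

Section II states the problem, Section III presents the bounds, and Section IV gives examples. The longer proofs are in the Appendix.

### A. Notation

The standard unit vectors are $e_i$, the columns of $B$ are $b_i$, the spectrum is $\sigma\{\cdot\}$, and $\|\cdot\|$ is the Euclidean or induced norm. The group of $\ell$-th roots of unity is $\mathbb Z_\ell$.

**Definition 1.** *A signal $\Phi$ is finitely exciting ($\Phi\in\mathrm{FE}$) over $[0,t_e]$ if $\int_0^{t_e}\Phi\Phi^{\rm T}dt$ is positive definite.*

The following standard facts are used.

- **F1** [16]. Let $X$ be the disc bundle of a complex line bundle over a closed manifold. Multiplication by the Thom class $\tau\in H^2(X,\partial X)$ is injective on the cohomology of the base. Thom classes multiply under direct sums. For an oriented circle bundle, the kernel of the pullback in cohomology is the ideal generated by the Euler class.
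- **F2** [17]. The hyperplane bundle $L$ satisfies $([L]-1)^{d+1}=0$ in the complex K-theory of $\mathbb{CP}^d$. A stably trivial complex bundle of rank $k$ over a finite complex of dimension at most $2k$ is trivial.
- **F3** [11], [16]. The rational Pontryagin class $p_1$ is additive, vanishes on real line bundles, and equals $c_1^2$ on complex line bundles. If a class vanishes on each of $N$ open sets that cover a space, its $N$-th power is zero.
- **F4** [18]. For a controllable pair, $A+BK$ can be made cyclic with any real monic characteristic polynomial of degree $n$.

## II. Problem Statement

Consider the plant and control law

$$\dot x=Ax+Bu,\qquad u=\hat K(t)x+r(t),\qquad \Phi=[x^{\rm T}\ u^{\rm T}]^{\rm T}. \tag{1}$$

Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and $r$ is bounded and piecewise continuous. The unknown pair $(A,B)$ belongs to the set $\mathcal P_{n,m}$ of real controllable pairs. The matrix $B$ may be rank deficient, as it is when actuators fail or duplicate each other.

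The desired poles are the roots of a real monic Hurwitz polynomial $p$ of degree $n$. An ideal gain $K$ satisfies

$$\det(sI-A_\Sigma)=p(s),\qquad A_\Sigma=A+BK. \tag{2}$$

It defines the reference model $\dot x_{ref}=A_\Sigma x_{ref}+Br$ and the error $e_{ref}=x-x_{ref}$.

Let $\Gamma$ be a cyclic matrix with characteristic polynomial $p$. For $\sigma\{A\}\cap\sigma\{\Gamma\}=\emptyset$, the multi-input form of the parameterization in [3] is

$$M\Gamma-AM=BH,\qquad K=HM^{-1}, \tag{3}$$

where $H\in\mathbb R^{m\times n}$ is fixed. A *Sylvester bank* is a list of matrices $H$ such that, for every such plant, at least one of them gives a nonsingular $M$.

**Goal.** *An adaptive law must generate a time-continuous $\hat K(t)$, $t\ge0$, from the measured signals. For every plant in $\mathcal P_{n,m}$, the condition $\Phi\in\mathrm{FE}$ must imply that, for some ideal gain $K$, the errors $\tilde K=\hat K-K$ and $e_{ref}$ tend to zero exponentially and every $|\tilde K_{ij}|$ is nonincreasing.*

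**Definition 2.** *A gain map assigns to every plant a matrix $K(A,B)$ satisfying (2). It has $N$ branches if $\mathcal P_{n,m}$ is a union of $N$ arbitrary sets, on each of which its restriction is continuous. The least possible $N$ is denoted by $N(p,m)$. The map is coordinate-free if, for all orthogonal $T$, its branches are invariant under $(A,B)\mapsto(TAT^{\rm T},TB)$ and*

$$K(TAT^{\rm T},TB)=K(A,B)T^{\rm T}. \tag{4}$$

To pass from gain maps to adaptive laws, introduce filters similar to those of [3]:

$$\begin{gathered}
\dot{\bar\Phi}=-l\bar\Phi+\Phi,\quad \bar\Phi(0)=0,\quad \bar z=x-l\bar x-e^{-lt}x(0),\\
G=\int_0^te^{-s}\bar\Phi\bar\Phi^{\rm T}ds,\quad \Delta=\det G,\quad Y=\Big(\int_0^te^{-s}\bar z\bar\Phi^{\rm T}ds\Big)\operatorname{adj}G.
\end{gathered} \tag{5}$$

Here $l>0$, and $\bar x$ consists of the first $n$ entries of $\bar\Phi$. For a gain map $K(\cdot)$ and $\gamma_0>0$, put

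$$\dot{\hat K}=-\frac{\gamma_0\Delta}{\Delta+e^{-t}}\big(\hat K-K(Y/\Delta)\big)\ \text{ if }\Delta>0,\qquad \dot{\hat K}=0\ \text{ otherwise}. \tag{6}$$

**Proposition 1.**

1. *Let $r(t)=\sum_{1\le i\le\min\{t,m\}}e_i$. Then $\Phi\in\mathrm{FE}$ over $[0,m+1]$ for every plant, every initial state and every continuous $\hat K(t)$.*
2. *For every gain map, the law (5), (6) achieves the Goal with $K=K(A,B)$.*

*The proof is given in the Appendix.*

Fix the initial conditions and the reference of part 1. Any law that achieves the Goal then defines the gain map $\lim_{t\to\infty}\hat K(t)$, and by part 2 every gain map arises in this way. Thus $N(p,m)$ is also the least number of branches of an adaptive law.

**Remark 1.** *Suppose that a law eventually selects one of $N$ formulas, each continuous in the plant where it is defined. Then it has $N$ branches, whatever the selection logic is. The lower bounds use only the convergence of $\hat K$, so they do not depend on monotonicity or on the rate.*

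## III. Main Result

The main bound is derived in two steps. **Step 1** constructs a family of plants on which $m$ rules are needed merely to choose a line in $\operatorname{Im}B$. **Step 2** shows that a pole-placing gain makes such a choice.

**Step 1.** Call a positive integer $k$ *$m$-admissible* if it has an odd prime divisor $q\ge m-1$, or if $k\ge8^{m^2}$. For each $m$, only finitely many integers are not admissible.

**Proposition 2.** *Let $m\ge2$ and let $k$ be $m$-admissible. There is a compact set $\mathcal K\subset\mathcal P_{2k,m}$ such that:*

1. *on $\mathcal K$, $\operatorname{rank}B\le2$ and $A$ has no real eigenvalue;*
2. *if $\mathcal K$ is a union of $N$ sets, on each of which a line in $\operatorname{Im}B$ is chosen continuously, then $N\ge m$.*

*The proof is given in the Appendix.* The plants consist of $k$ oscillators driven through a plane that moves in the input space. The arithmetic condition allows the whole family to be written in one state space.

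**Step 2.** For a simple real pole with left eigenvector $v$, the required line is spanned by $BB^{\rm T}v$. The next argument covers all odd multiplicities.

**Proposition 3.** *Let $p$ have a real root $\mu$ of odd multiplicity $j$. On any set of plants with $\operatorname{rank}B\le2$, a continuous ideal gain determines a continuous line in $\operatorname{Im}B$.*

*Proof.* The spectral projector of $A_\Sigma$ at $\mu$ is a fixed polynomial in $A_\Sigma$. Hence the left generalized eigenspace of $\mu$ is continuous. Let the rows of $U$ be a locally continuous basis of it. Write $UA_\Sigma=A_1U$ and $B_1=UB$.

The pair $(A_1,B_1)$ is controllable and $A_1$ is Hurwitz. So $A_1W+WA_1^{\rm T}+B_1B_1^{\rm T}=0$ has a unique solution, and $W>0$. The matrix

$$\Theta=I_m+B_1^{\rm T}W^{-1}A_1^{-1}B_1 \tag{7}$$

does not depend on the basis and is therefore continuous. In a basis with $W=I$,

$$\begin{aligned}
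\Theta^{\rm T}\Theta&=I+B_1^{\rm T}A_1^{-\rm T}(A_1+A_1^{\rm T}+B_1B_1^{\rm T})A_1^{-1}B_1=I,\\
\det\Theta&=\det(I+A_1^{-1}B_1B_1^{\rm T})=\det(-A_1^{-1}A_1^{\rm T})=(-1)^j=-1.
\end{aligned}$$

Moreover, $\Theta$ is the identity on $\ker B$, whose orthogonal complement has dimension at most two. Thus $-1$ is a simple eigenvalue of $\Theta$. Its eigenline is continuous and orthogonal to $\ker B$, and $B$ maps it to the required line. ∎

**Theorem 1.** *Let $m\ge2$ and let $k=\lfloor n/2\rfloor$ be $m$-admissible.*

1. *If $n$ is even and $p$ has a real root of odd multiplicity, then $N(p,m)\ge m$.*
2. *If $n$ is odd and $p$ has two simple real roots, then $N(p,m)\ge(m-1)/2$.*

*Proof.* Part 1 follows from Propositions 2 and 3.

For part 2 we may assume $m\ge3$. The integer $k$ is also $(m-1)$-admissible, so take $\mathcal K\subset\mathcal P_{2k,m-1}$. Consider the plants

$$A=\operatorname{diag}(A',0),\qquad B=\operatorname{diag}(B',1),\qquad (A',B')\in\mathcal K.$$

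On each branch, the eigenlines $\mathbb Rv_1,\mathbb Rv_2$ of $A_\Sigma$ at the simple roots $\mu_1,\mu_2$ are continuous. Since they are distinct, at least one $v_i$ has a nonzero component $v_i'\in\mathbb R^{2k}$. The vector $(\mu_iI-A')v_i'$ lies in $\operatorname{Im}B'$, and it is nonzero because $A'$ has no real eigenvalue. Each branch is thus a union of two sets that carry a continuous line in $\operatorname{Im}B'$. Proposition 2 gives $2N\ge m-1$. ∎

The first bound cannot be raised in general.

**Theorem 2.** *Let $p(s)=(s+\lambda)^{n-j}g(s)$, where $\lambda>0$ and $j=\deg g\le\lceil n/m\rceil$. Then $N(p,m)\le\min\{m,n\}$.*

*The proof is given in the Appendix.*

**Corollary 1.** *If the hypotheses of both Theorem 1, part 1, and Theorem 2 hold, then*

$$N(p,m)=m. \tag{8}$$

*In particular, let $n$ be twice an odd prime and $p=(s+1)^{n-1}(s+2)$. Then (8) holds for $2\le m\le n/2+1$, and $n/2+1\le N(p,m)\le n$ for all larger $m$.*

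The last claim uses that $N(p,m)$ is nondecreasing in $m$, which follows by appending zero columns to $B$. The bound $N(p,m)\le n$ also shows that Theorem 1 needs some restriction on $n$.

The optimum (8) does not grow with the plant order. For $m\ge3$, the cost of the parameterization (3) does.

**Theorem 3.** *Put $h=\lfloor n/2\rfloor\lfloor(m-1)/2\rfloor$.*

1. *For every $p$, the smallest Sylvester bank has between $h+1$ and $nm+1$ matrices. Also $N(p,m)\le nm+1$.*
2. *If $p$ has $n$ distinct real roots, the least number of branches of a coordinate-free gain map lies between $h+1$ and $n(m-1)+1$.*

*The proof is given in the Appendix.*

**Remark 2.** *Theorem 1 uses plants with small $\operatorname{rank}B$, and it is not claimed for the class of full-rank plants alone. Part 1 does remain valid on any dense class if the gain is uniformly continuous on each branch near $\mathcal K$, because the branches then extend to their closures, which cover $\mathcal K$. For $n\ge m$, the lower bounds of Theorem 3 hold for full-rank plants without any such condition, with $\lfloor(n-m)/2\rfloor$ in place of $\lfloor n/2\rfloor$.*

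**Remark 3.** *The value of $N(p,m)$ is not determined here for every $p$. For distinct real poles and even $n$ with admissible $n/2$, it lies between $m$ and $n(m-1)+1$. Theorem 1 gives no bound for polynomials that are nonnegative on the real axis.*

## IV. Numerical Example

The simplest instance of the family in Proposition 2 is an obstruction of the classical type [8], [9]. Let $n=m=2$, $p=(s+1)(s+2)$, and

$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1+z_1&z_2\\z_2&1-z_1\end{bmatrix},\qquad z_1^2+z_2^2\le1. \tag{9}$$

All these plants are controllable. For $(z_1,z_2)=(\cos\phi,\sin\phi)$, the rank of $B$ is one and (2) forces

$$A_\Sigma=e^{A\phi/2}\begin{bmatrix}-3&-2\\1&0\end{bmatrix}e^{-A\phi/2}.$$

The eigenline at $-1$ makes a half turn along the circle, so it has no continuous extension to the disc. Two formulas suffice: $K=-e_i(3b_i+Ab_i)^{\rm T}/\|b_i\|^2$ is valid whenever $b_i\ne0$.

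For larger plants and $p=(s+1)^{n-1}(s+2)$, Corollary 1 and Theorem 3 give the following values.

| $(n,m)$ | Exact minimum $N(p,m)$ | Smallest Sylvester bank |
|---|---|---|
| $(6,3)$ | 3 | between 4 and 19 |
| $(10,5)$ | 5 | between 11 and 51 |
| $(14,7)$ | 7 | between 22 and 99 |
| $(22,11)$ | 11 | between 56 and 243 |

## V. Conclusion

Exponential and monotone convergence under FE extends to all controllable multi-input plants, but the number of gain formulas cannot be bounded independently of the dimensions. For all but finitely many even orders, one real pole of odd multiplicity forces as many formulas as there are inputs. This count is exact when at most $\lceil n/m\rceil$ poles differ from one real value. For $m\ge3$, the number of Sylvester equations must also grow linearly with the plant order.

## Appendix

*Proof of Proposition 1.* 1) Suppose that $a^{\rm T}x+c^{\rm T}u=0$ almost everywhere on $[0,m+1]$. Since $x$ and $\hat K$ are continuous, $u$ jumps by $e_i$ at $t=i$. Hence $c=0$.

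Let $\mathcal N$ be the space of all $a$ with $a^{\rm T}x\equiv0$ on this interval. For $a\in\mathcal N$, differentiation gives $a^{\rm T}Ax+a^{\rm T}Bu=0$. By the same argument, $B^{\rm T}a=0$ and $A^{\rm T}a\in\mathcal N$. Controllability implies $\mathcal N=0$, so $\Phi\in\mathrm{FE}$.

2) We have $\dot{\bar z}=-l\bar z+\dot x$ and $\bar z(0)=0$. Thus $\bar z=[A\ B]\bar\Phi$ and $Y=\Delta[A\ B]$. The law (6) becomes

$$\dot{\tilde K}=-\gamma\tilde K,\qquad \gamma=\gamma_0\Delta/(\Delta+e^{-t})\in[0,\gamma_0].$$

This gives monotonicity, boundedness of $\hat K$, and global existence of solutions.

If $a^{\rm T}\bar\Phi\equiv0$ on $[0,t_e]$, then $a^{\rm T}\Phi=0$ there almost everywhere. So FE implies $\Delta(t_e)>0$. As $\Delta$ is nondecreasing, $\gamma\ge\gamma_0(1-e^{-t}/\Delta(t_e))$ for $t\ge t_e$, and $\tilde K=O(e^{-\gamma_0t})$.

By Gronwall's inequality, the system matrix $A_\Sigma+B\tilde K(t)$ is uniformly exponentially stable, so $x$ is bounded. Then $\dot e_{ref}=A_\Sigma e_{ref}+B\tilde Kx$ gives exponential decay of $e_{ref}$. ∎

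The next lemma replaces arbitrary branches by open sets. Reductions of this kind are known for the Schwarz genus [19].

**Lemma A1.** *Let $O$ be an open subset of a vector bundle over a compact metric space. If a subset $Z$ of the base carries a continuous section with values in $O$, then so does some open set containing $Z$.*

*Proof.* Write the bundle as a summand of a trivial bundle, and replace $O$ by its preimage under the projection. The section is then a vector function $f$.

For $a\in Z$, choose $\delta_a>0$ and an open ball $C_a\ni f(a)$ such that $\mathrm B(a,2\delta_a)\times C_a\subset O$ and $f(Z\cap\mathrm B(a,2\delta_a))\subset C_a$. Take a locally finite partition of unity $\psi_a$ on the union of the balls $\mathrm B(a,\delta_a)$, subordinate to them.

At a point $y$, let $a_0$ have the largest $\delta_a$ among the indices with $\psi_a(y)>0$. All these indices lie in $\mathrm B(a_0,2\delta_{a_0})$. Hence $\sum_a\psi_a(y)f(a)\in C_{a_0}$, and this sum is the required section. ∎

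*Proof of Proposition 2.* Put $d=m-2$ and

$$V=\Big\{w\in\mathbb C^m:\ \sum w_j^2=0,\ \sum|w_j|^2=2\Big\}. \tag{A1}$$

For $w\in V$, the real and imaginary parts are orthonormal. So $u\mapsto w^{\rm T}u$ maps $\mathbb R^m$ onto $\mathbb C$.

The quotient $Q=V/S^1$ is a smooth quadric in $\mathbb{CP}^{m-1}$ of complex dimension $d$. Let $L$ be its hyperplane bundle, whose sections are the functions on $V$ with $f(\zeta w)=\zeta f(w)$. The class $\xi=c_1(L)$ satisfies $\langle\xi^d,[Q]\rangle=2$.

*(a) Choice of the symmetry group.* If $k$ has an odd prime divisor $q\ge d+1$, put $\ell=q$.

Otherwise $k\ge8^{m^2}$, and all odd prime divisors of $k$ are at most $d$. Then either $2^{md}\mid k$, or $q^d\mid k$ for some odd prime $q$. Indeed, the product of the primes up to $d$ is at most $4^d$, so the failure of both would give $k\le2^{md}4^{d^2}<8^{m^2}$. Put $\ell=2^m$ or $\ell=q$ accordingly, so that $\ell^d\mid k$.

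In all cases $\ell\nmid2^{m-1}$ and $k\ge d+1$. Let $\mathcal Y=V/\mathbb Z_\ell$, a closed manifold of dimension $2d+1$. Let $\Lambda$ be the pullback of $L^{\otimes2}$ to $\mathcal Y$.

The circle bundle $\mathcal Y\to Q$ has Euler class $\pm\ell\xi$. By F1, its pullback is injective in cohomology modulo $\ell$. The class $(2\xi)^d$ takes the value $2^{m-1}\not\equiv0\pmod\ell$ on $[Q]$. Therefore

$$c_1(\Lambda)^d\ne0. \tag{A2}$$

*(b) Global state coordinates.* Let $\eta=[L]-1$ in the K-theory of $\mathcal Y$. The first $m-1$ coordinates of $w\in V$ cannot all vanish, so $L$ is pulled back from $\mathbb{CP}^d$. Also, $L^{\otimes\ell}$ is trivial on $\mathcal Y$. Thus

$$\eta^{d+1}=0,\qquad(1+\eta)^\ell=1. \tag{A3}$$

If $\ell=q\ge d+1$ is prime, then $\eta^q=0$ and the remaining terms of $(1+\eta)^q-1$ have coefficients divisible by $q$. So $q\eta(1+\nu)=0$ with $\nu$ nilpotent, and $q\eta=0$.

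For any $\ell$, (A3) gives $\ell\eta\in\eta^2\mathbb Z[\eta]$. By iteration, $\ell^d\eta\in\eta^{d+1}\mathbb Z[\eta]=0$.

Hence $k\eta=0$ in every case of (a). Since $2d+1\le2k$, F2 shows that $L^{\oplus k}$ is trivial on $\mathcal Y$. A unitary frame of its conjugate bundle is a continuous map

$$T:V\to U(k),\qquad T(\zeta w)=\zeta^{-1}T(w)\quad(\zeta\in\mathbb Z_\ell). \tag{A4}$$

*(c) The plants.* For $|z|\le1$, define the nonzero real-linear map $S_zv=v+z\bar v$ on $\mathbb C$. For $|\zeta|=1$ it satisfies

$$S_{\zeta^2z}(\zeta v)=\zeta S_zv,\qquad \operatorname{Im}S_{\zeta^2}=\mathbb R\zeta. \tag{A5}$$

Identify $\mathbb R^{2k}$ with $\mathbb C^k$, let $\mathbf 1=(1,\dots,1)^{\rm T}$, and put

$$A=T(w)\operatorname{diag}(\mathrm i,2\mathrm i,\dots,k\mathrm i)\,T(w)^{-1},\qquad Bu=S_z(w^{\rm T}u)\,T(w)\mathbf 1. \tag{A6}$$

Each of the $k$ planar oscillators has no real invariant line and receives a nonzero input. Their spectra are disjoint, so the pair is controllable. Property 1 is immediate.

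By (A4) and (A5), the plant is unchanged under $(w,z)\mapsto(\zeta w,\zeta^2z)$ for $\zeta\in\mathbb Z_\ell$. It is therefore a continuous function on

$$X=(V\times\{|z|\le1\})/\mathbb Z_\ell,$$

which is the disc bundle of $\Lambda$. Let $\mathcal K$ be the image of $X$.

*(d) The obstruction.* Suppose that $N$ sets as in property 2 exist, and pull them back to $X$. On the $i$-th set, write a unit vector of the chosen line as $\pm v\,T(w)\mathbf 1$ with $0\ne v\in\operatorname{Im}S_z$. The number $s_i=v^2$ is well defined and continuous, and it is multiplied by $\zeta^2$ under the group action. So $s_i$ is a section of $\Lambda$, pulled back to $X$. By (A5),

$$s_i\ne0,\qquad \operatorname{Re}(\bar zs_i)>0\ \text{ whenever }|z|=1. \tag{A7}$$

These conditions define an open subset of the bundle. By Lemma A1, we may assume that the $N$ sets are open. With a subordinate partition of unity $\psi_i$, we obtain a nowhere zero section $f=(\psi_1s_1,\dots,\psi_Ns_N)$ of $E=\Lambda^{\oplus N}$.

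On $\partial X$, both $f$ and $f^0=(z,0,\dots,0)$ satisfy the convex condition $\operatorname{Re}(\bar z\sum_if_i)>0$. They are therefore homotopic as maps of pairs $(X,\partial X)\to(E,E\setminus0)$.

The pullback of the Thom class of $E$ by $f$ is zero, because $f$ has no zeros. Its pullback by $f^0$ is $\tau\smile c_1(\Lambda)^{N-1}$. By F1, $c_1(\Lambda)^{N-1}=0$. Now (A2) gives $N-1>d$, that is, $N\ge m$. ∎

The upper bounds use Bass's Lyapunov feedback [20]. Let $\sigma\{A\}$ lie strictly on one side of the line $\operatorname{Re}s=c$, and define

$$(A-cI)W+W(A-cI)^{\rm T}=BB^{\rm T},\qquad R_c=-B^{\rm T}W^{-1}. \tag{A8}$$

The matrix $W$ is definite, and $A+BR_c=2cI-WA^{\rm T}W^{-1}$. So each eigenvalue $\mu$ moves to $2c-\mu$. This gain is continuous and satisfies (4). With $c=\|A\|+1$, it puts the spectrum in the open right half-plane. This step is called the *preliminary feedback* below.

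The next lemma is only a tool for Theorem 2, and no novelty is claimed for it. It moves one spectral block at a time, as the Schur method [21] does.

**Lemma A2.** *For all $n,m$ and real $\lambda$, there is a continuous gain $\kappa$ on $\mathcal P_{n,m}$ that satisfies (4) and assigns $(s+\lambda)^n$.*

*Proof.* *(a) Translation of the spectrum.* For $\delta\in\mathbb R$, put $c=-\|A\|-|\delta|-1$. Apply $R_c$, and then apply $R_{c+\delta/2}$ to the resulting pair. The second step is allowed because $\operatorname{Re}(2c-\mu)<c+\delta/2$. The total gain $D(A,B,\delta)$ is continuous, satisfies (4), and moves each $\mu$ to $\mu+\delta$. For $\delta=0$, the second Lyapunov solution is $-W$, so $D(A,B,0)=0$.

*(b) Real spectrum.* Consider the linear map that sends $(W,F)$, with $W=W^{\rm T}$, to the skew-symmetric part of $AW+BF$. A skew-symmetric $Z$ orthogonal to its range satisfies $ZB=0$ and $ZA=A^{\rm T}Z$. Then $ZA^iB=0$ for all $i$, so $Z=0$. The map is thus onto, and its kernels form a vector bundle over $\mathcal P_{n,m}$.

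Each kernel contains a point with $W>0$. To see this, choose $K$ with $A+BK=MJM^{-1}$ and $J$ real diagonal, and take $W=MM^{\rm T}$, $F=KW$. The condition $W>0$ is open and convex, so a partition of unity gives a continuous section with $W>0$. After averaging this section over the orthogonal group, the gain $FW^{-1}$ satisfies (4). The closed loop $(AW+BF)W^{-1}$ has real spectrum.

*(c) Merging of eigenvalues.* Suppose that the current $A$ has spectrum $\mu_1=\dots=\mu_j\le\mu_{j+1}\le\dots\le\mu_n$, and put $\delta=\mu_{j+1}-\mu_j$. If $\delta=0$, apply the zero gain. Otherwise, let the rows of $U$ be an orthonormal basis of the left generalized eigenspace of $\mu_1$, and apply

$$D(UAU^{\rm T},UB,\delta)\,U.$$

This gain does not depend on the basis, satisfies (4), and is continuous where $\delta>0$. It moves the first $j$ eigenvalues to $\mu_{j+1}$ and keeps the others.

Now let plants with $\delta>0$ converge to a plant with $\delta=0$. Every subsequence has a further subsequence along which $U$ converges. The limit spans a left invariant subspace, so the limit of $(UAU^{\rm T},UB)$ is controllable. By (a), the gains tend to zero, which proves continuity everywhere.

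Perform these steps for $j=1,\dots,n-1$, and translate the resulting single eigenvalue to $-\lambda$. The sum of all the gains is $\kappa$. ∎

*Proof of Theorem 2.* We may take $j\ge1$. After the preliminary feedback, $g(A)$ is invertible. The Krylov spaces of the $m$ columns together span $\mathbb R^n$, so one of them has dimension at least $\lceil n/m\rceil\ge j$. Let the $i$-th branch consist of the plants for which $b_i$ is the first such column.

On this branch, the vectors $v_t=A^{t-1}g(A)^{-1}b_i$, $1\le t\le j$, are continuous and independent. Define $K_1$ by $K_1v_j=-e_i$, by $K_1v_t=0$ for $t<j$, and by $K_1=0$ on the orthogonal complement of their span. Since $g(A)v_1=b_i$, the matrix $A_1=A+BK_1$ acts on this span as the companion matrix of $g$.

Let the rows of $U$ be an orthonormal basis of the complement. The quotient pair $(UA_1U^{\rm T},UB)$ is controllable, and

$$K=K_1+\kappa(UA_1U^{\rm T},UB)\,U \tag{A9}$$

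assigns $p$. The second term is absent if $j=n$. By (4), this gain does not depend on $U$. Since $U$ can be chosen locally continuous, $K$ is continuous on the branch. Hence $N(p,m)\le m$.

If $m>n$, then $j=1$. Apply the construction to the $n$-input pair $(A,BB^{\rm T})$ and multiply its gain by $B^{\rm T}$. This gives $n$ branches. ∎

*Proof of Theorem 3.* *(a) Lower bounds.* Put $k=\lfloor n/2\rfloor$. Fix a controllable pair $(A_*,B_*)$ of order $n-2k$ with real nonnegative spectrum. For unit vectors $\beta_1,\dots,\beta_k\in\mathbb C^m$, consider the plant

$$\dot x_j=j\,\mathrm i\,x_j+\beta_j^{\rm T}u\quad(x_j\in\mathbb C,\ 1\le j\le k),\qquad \dot x_*=A_*x_*+B_*u. \tag{A10}$$

It is controllable for the same reason as (A6), and its spectrum is disjoint from that of $\Gamma$. Multiplying each $\beta_j$ by a unit complex number is an orthogonal change of state coordinates that commutes with $A$. The state spaces therefore form a real bundle over $(\mathbb{CP}^{m-1})^k$:

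$$\mathcal S=L_1\oplus\dots\oplus L_k\oplus\mathbb R^{n-2k},$$

where $L_j$ is the hyperplane bundle of the $j$-th factor.

By F3, $p_1(\mathcal S)=\sum_j\xi_j^2$ in $\mathbb Q[\xi_1,\dots,\xi_k]/(\xi_1^m,\dots,\xi_k^m)$. Its $h$-th power contains the nonzero monomial $\prod_j\xi_j^{2\lfloor(m-1)/2\rfloor}$ with a positive coefficient. Thus

$$p_1(\mathcal S)^h\ne0. \tag{A11}$$

For a fixed $H$, the solution of (3) changes from $M$ to $TM$ under a coordinate change $T$. Its columns are therefore sections of $\mathcal S$, and they trivialize $\mathcal S$ on the open set where $\det M\ne0$. A bank of $N$ matrices gives $p_1(\mathcal S)^N=0$ by F3. Hence $N\ge h+1$.

On a branch of a coordinate-free gain map, $A_\Sigma$ is a continuous section of $\operatorname{End}\mathcal S$. In part 2 it has simple real spectrum, which is an open condition. By Lemma A1, a section with simple real spectrum exists on an open set containing the branch. Its ordered eigenlines split $\mathcal S$ into real line bundles there, so $p_1(\mathcal S)$ vanishes on that set. Again $N\ge h+1$.

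For Remark 2, take $k=\lfloor(n-m)/2\rfloor$ and $B_*$ of full column rank.

*(b) Upper bound in part 2.* Apply the preliminary feedback. Let $\mathcal R_i$ be the subspace reachable from $b_1,\dots,b_i$, and put $d_i=\dim\mathcal R_i$, $d_0=0$ and $c_i=d_i-d_{i-1}$. The vectors $b_i,Ab_i,\dots,A^{c_i-1}b_i$ give a basis of $\mathcal R_i/\mathcal R_{i-1}$.

Take as branches the level sets of $d_1+\dots+d_{m-1}$. There are at most $n(m-1)+1$ of them. Each $d_i$ is lower semicontinuous, so all the $d_i$ are locally constant on a branch.

Let $\mu_1,\dots,\mu_n$ be the roots of $p$. For $d_{i-1}<t\le d_i$, put

$$v_t=\prod_{\nu=d_{i-1}+1}^{t}(\mu_\nu I-A)^{-1}b_i. \tag{A12}$$

The invertible matrix $\prod_{\nu=d_{i-1}+1}^{d_i}(\mu_\nu I-A)$ preserves $\mathcal R_{i-1}$. It turns these vectors into $f(A)b_i$ with $\deg f=c_i-1,\dots,0$. Hence they give a basis of $\mathcal R_i/\mathcal R_{i-1}$, and $v_1,\dots,v_n$ is a basis of $\mathbb R^n$.

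Set $Kv_t=e_i$ for the first index $t$ of the $i$-th group, and $Kv_t=0$ otherwise. Then $(A+BK)v_t$ equals $\mu_tv_t$ or $\mu_tv_t-v_{t-1}$, respectively. This gain assigns $p$, is continuous on each branch, and is coordinate-free.

*(c) Upper bounds in part 1.* In the basis $A^tb_i$, $0\le t<c_i$, a plant is determined by the integers $c_i$ and the $m$ vectors $A^{c_i}b_i$. So, up to similarity, the plants with $\sigma\{A\}\cap\sigma\{\Gamma\}=\emptyset$ form finitely many semialgebraic families of dimension at most $nm$. Similarity does not affect whether $M$ is singular.

For each such plant, $\det M$ is a nonzero polynomial in $H$. Indeed, F4 gives $K$ and a nonsingular $M$ with $A+BK=M\Gamma M^{-1}$, and one can take $H=KM$.

The tuples $(\text{plant},H_1,\dots,H_N)$ for which all $N$ determinants vanish therefore form a semialgebraic set of dimension at most $nm+N(nm-1)$. For $N=nm+1$, this is less than $Nnm$. Hence almost every list of $nm+1$ matrices is a Sylvester bank. Using such a bank after the preliminary feedback covers all plants and gives $N(p,m)\le nm+1$. ∎
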